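# Almost Tight Space Bounds for Minimum $s$-$t$ Cuts of Simple Graphs in Few Streaming Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Assadi and Dudeja [SOSA'21] showed that two streaming passes and $O(n\log n)$ bits suffice to find an exact global minimum cut of a simple undirected graph. For minimum $s$-$t$ cut, the best known two-pass algorithm uses $\widetilde O(n^{3/2})$ bits.

We prove that the exponent $3/2$ is optimal, even for randomized algorithms with $o(\log n/\log\log n)$ passes. More generally, let $k\le n/4$ be large and allow between $2$ and $o(\log k/\log\log k)$ passes. Then deciding whether a simple graph has $k$ edge-disjoint $s$-$t$ paths takes $n\cdot k^{1/2\pm o(1)}$ bits, and deciding whether it is $k$-vertex-connected takes $n\cdot k^{1\pm o(1)}$ bits, up to $\mathrm{polylog}(n)$ factors in the upper bounds.

## 1 Introduction

Let $G=(V,E)$ be a simple, unweighted, undirected graph on $n$ vertices, and let $s,t\in V$. The minimum $s$-$t$ cut problem asks for the least number $\lambda(s,t)$ of edges whose removal separates $s$ from $t$. We consider algorithms that make a few passes over an arbitrarily ordered stream of the edges. Space is measured in bits, and $\widetilde O(\cdot)$ hides $\mathrm{polylog}(n)$ factors.

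In one pass, exact minimum cuts require $\Omega(n^2)$ space [21]. A second pass helps a great deal. As observed in [4], the cut-query algorithms of Rubinstein, Schramm, and Weinberg [19] give two-pass algorithms with $\widetilde O(n)$ space for global minimum cut and $\widetilde O(n^{5/3})$ space for minimum $s$-$t$ cut. The global problem is now settled. Assadi and Dudeja [5] reduced the space to $O(n\log n)$, and Zhang [22] proved this optimal for any constant number of passes. For the $s$-$t$ problem, Kenneth-Mordoch and Krauthgamer [17] reduced the space to $\widetilde O(n^{3/2})$, even for all pairs at once.

To our knowledge, no $n^{1+\Omega(1)}$ lower bound was known for the $s$-$t$ problem in simple graphs, even with two passes. Strong bounds do hold for other inputs. With weights exponential in $p$, a $p$-pass algorithm needs $\Omega(n^2/p^5)$ space [4]. In directed graphs, reachability needs $n^{1+\Omega(1/p)}/p^{O(1)}$ space [14], and $n^{2-o(1)}$ space when $p=o(\sqrt{\log n})$ [11]. However, the usual way to remove directions produces a flow as large as the number of arcs, whereas a simple graph has $\lambda(s,t)<n$. This left open whether the semi-streaming algorithm for global cuts has an $s$-$t$ counterpart.

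**Our Results.** We show that it does not, and we determine the correct exponent.

**Theorem 1.** *There is a constant $c>0$ such that the following holds for all sufficiently large $k$, all $n\ge 4k$, and all $1\le p\le c\log k/\log\log k$. Any $p$-pass algorithm that decides with probability at least $2/3$ whether $\lambda(s,t)\ge k$ in simple $n$-vertex graphs needs space*
$$n\sqrt{k}\cdot 2^{-O(\sqrt{p\log k\log\log k})}.$$

With $k=\lfloor n/4\rfloor$, this gives $n^{3/2-o(1)}$ space for $o(\log n/\log\log n)$ passes. The same bound follows for all-pairs minimum cuts and Gomory-Hu trees, so the algorithm of [17] is almost optimal. The dependence on $k$ is almost optimal as well.

**Theorem 2.** *There is a two-pass algorithm that, with high probability, finds a minimum $s$-$t$ cut of a simple graph and its value $\lambda$ in $\widetilde O(n\sqrt{\lambda+1})$ space. Deciding whether $\lambda\ge k$ takes two passes and $\widetilde O(n\sqrt k)$ space.*

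Theorem 2 is a streaming implementation of the friendly cut sparsifiers of Abboud, Krauthgamer, and Trabelsi [1], and its worst case is already in [17]. We include a short proof to record the dependence on $k$.

For vertex connectivity, a few extra passes give almost no saving over the one-pass bound of $\widetilde O(nk)$ (see [7]).

**Theorem 3.** *For $n,k,p$ as in Theorem 1, any $p$-pass algorithm that decides with probability at least $2/3$ whether a simple $n$-vertex graph is $k$-vertex-connected needs space $nk\cdot 2^{-O(\sqrt{p\log k\log\log k})}$.*

The earlier multi-pass bound of $\Omega(nk/p)$ uses parallel edges [7]. For simple graphs, the two-party communication complexity with unrestricted rounds is $\widetilde\Theta(n^{3/2})$ [10].

**Our Techniques.** We build a flow network that decrypts a chain of keys. Each key points into large random tables, and the entries it points to decrypt the next key. A small-space algorithm can advance only one link per pass.

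The network has about $\sqrt k$ vertices and $k$ arcs, so its directions can be removed using about $k$ units of flow. We then put about $n/\sqrt k$ such networks *in series*. They share the same flow, while their space requirements add up.

Several ingredients come from earlier work:

- Hiding an induced matching of a Ruzsa-Szemerédi graph [20, 3] for several passes is the approach of [6, 11, 8], and our induction on passes is modeled on [11].
- Our encryption is a variant of the bounded-storage cipher of Dziembowski and Maurer [12].
- Geometrically decreasing capacities force a flow to perform a computation in [13, 4].
- The direct sum uses information cost [9] and message compression [16, 15].

Unlike the recursive constructions of [11, 8], ours stores each key on a few vertices of the cut, and these vertices operate switches in the next level. Each level then costs only a small factor in capacity.

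**Perspective: The Limits of Sparsifying First.** Assadi and Dudeja [5] proposed sparsifying in one pass and recovering in another as an alternative to iterative algorithms. For minimum $s$-$t$ cut, Theorems 1 and 2 show that no method with $o(\log k/\log\log k)$ passes does substantially better. In this range of passes, global edge connectivity, $s$-$t$ edge connectivity, and vertex connectivity cost about $n$, $n\sqrt k$, and $nk$ bits, respectively. Our bounds say nothing about $\log n$ or more passes.

## 2 A Lower Bound for Minimum $s$-$t$ Cut

This section proves Theorem 1 by a reduction from a multi-party communication problem. Write $[a]=\{0,\dots,a-1\}$; logarithms are base 2. We use integer parameters with
$$1\le p\le d,\qquad d\ge d_0,\qquad m\ge d^2, \tag{1}$$
where $d_0$ is a large absolute constant. Set
$$M=(d+2)m,\qquad P=[dm]^d,\qquad h=2m^2,\qquad K=2hd,\qquad T=m^{2d}.$$
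We call the elements of $P$ *wires*.

**Definition 2.1.** A *table* is a function $[M]^d\times[M]^d\to\{0,1\}$. A *key* is a tuple $z=(u_1,v_1,\dots,u_h,v_h)$ of vectors in $[m]^d$, so it has $K$ digits. For tables $X=(X_1,\dots,X_h)$, define $\mathrm{pad}(X,z)\in\{0,1\}^P$ by
$$\mathrm{pad}(X,z)(x)=\bigoplus_{j=1}^h X_j(x+u_j,\;x+u_j+v_j).$$

A *literal* is a statement "digit $i$ equals $a$", or its negation. There are $2Km$ literals, and every key makes exactly $Km$ of them true. Let
$$q=\lfloor |P|/(4Km)\rfloor\ge |P|/(32m^4),$$
and assign disjoint sets of $2q$ wires to the literals. The string $\mathrm{enc}(z)\in\{0,1\}^P$ equals 1 exactly on the wires of the literals that are true for $z$.

**Definition 2.2.** For $r\ge0$ and a key $y$, the distribution $\mathcal D_r(y)$ is sampled as follows.

1. For each *level* $i=1,\dots,r$, independently choose a uniform key $z_i$ and a tuple $X^i$ of $h$ uniform tables. Set $z_{r+1}=y$.
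2. Write the *ciphertexts* $e_i=\mathrm{pad}(X^i,z_i)\oplus\mathrm{enc}(z_{i+1})$ on a blackboard.
3. Give each table to its own player, and give $z_1$ to one more player, called the *last player*.

In a *round*, each player writes one message on the board. The players of level $r$ go first, then those of level $r-1$, and so on, ending with the last player.

In the problem **Key-Chain**, $r=p$ and $y=(b,0,\dots,0)$ for a bit $b$, called the *answer*. We denote this distribution by $\mathcal D^b$ and call the inputs in its support *valid*. In **$J$-Fold-Key-Chain**, the same players receive $J$ valid instances and must output the OR of their answers.

The *cost* of a protocol is the maximum total length of its messages, and its output is determined by the board. Protocols may use public coins. They are defined, and obey their cost bound, on invalid inputs too.

**Proposition 2.3.** *Any $p$-round protocol for $J$-Fold-Key-Chain with error at most $1/3$ has cost $\Omega(JT)$.*

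The reduction has two steps. The first produces a directed network. An arc is *internal* if it touches neither the source $s$ nor the sink $t$.

**Lemma 2.4.** *There is an absolute constant $c_0$ such that the following holds for every integer $N\ge M^dm^{c_0p}$. There are positive integers $F,\omega,\nu$ with $\omega F,\omega\nu\le N$, and a map from Key-Chain inputs to networks with integer capacities on a fixed set of $\nu+2$ vertices, such that:*

1. *Each table determines its own set of internal arcs, called* table arcs. *The other arcs are determined by $z_1$ and the ciphertexts.*
2. *The total capacities of the table arcs entering and leaving each vertex do not depend on the input. No vertex is both a head and a tail of table arcs. The other arcs at their endpoints do not depend on the input.*
3. *No arc enters $s$, leaves $t$, or joins $s$ to $t$. Internal arcs have capacity at most $\omega$, and no two join the same pair of vertices.*
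4. *The total capacity at each vertex is at most $N$, and so is the total capacity of the non-table arcs. The total capacity of the internal non-table arcs does not depend on the input.*
5. *On a valid input with answer $b$, the minimum cut is $F-qb$. This remains true if the table arcs get infinite capacity.*

The second step combines many networks into one simple graph.

**Lemma 2.5.** *Let $N$ be as in Lemma 2.4, let $k\ge3N^2$, and let $n\ge 2k+2+9JN$. Without communicating, the players of $J$-Fold-Key-Chain can construct disjoint edge sets whose union is a simple $n$-vertex graph. In this graph $\lambda(s,t)=k$ if all answers are $0$, and $\lambda(s,t)=k-2\omega q$ otherwise.*

We first deduce the theorem and then prove these three statements.

*Proof of Theorem 1.* We begin by choosing parameters for a given large $N$ and $p\le c'\log N/\log\log N$, where $c'$ is a small constant. Put
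$$\eta=\sqrt{p\log N\log\log N},\qquad d=\left\lceil\sqrt{p\log N/\log\log N}\right\rceil.$$
Then $d\ge\max(p,d_0)$, $d\log d=O(\eta)$, and $(p/d)\log N\le\eta$.

Let $m$ be the largest integer with $((d+2)m)^dm^{c_0p}\le N$. At $m=d^2$ the left side is $2^{O(\eta)}$, which is at most $N$ when $c'$ is small. Hence (1) holds. Since $m\le N^{1/d}$, we have $m^p\le2^\eta$. Maximality of $m$ gives $N<(2(d+2))^dm^d(2m)^{c_0p}$. Therefore
$$m^d\ge N\cdot2^{-O(\eta)}\qquad\text{and}\qquad \frac{T}{p^2h}\ge N^2\cdot 2^{-O(\eta)}. \tag{2}$$

Now take $N=\lfloor\sqrt{k/3}\rfloor$ and $J=\lfloor n/(20N)\rfloor$. Since $n\ge4k$, Lemma 2.5 applies. Arrange the edges in the speaking order of the players. The players simulate a $p$-pass algorithm with space $S$ by writing its memory on the board after processing their own edges. This is a $p$-round protocol of cost $O(p^2hS)$. Proposition 2.3 and (2) give
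$$S\ge JN^2\cdot2^{-O(\eta)}=n\sqrt k\cdot2^{-O(\eta)}.\qquad∎$$

### The Directed Network: Proof of Lemma 2.4

**Proof Strategy.** We first compute the pad by a layered graph whose arcs are turned on and off by literals. We then give each literal a vertex, whose side of the cut represents its truth value. Each level charges the cut for misrepresenting the next key. This charge is at least as large as anything that could be saved in the later levels.

**Part (i): Computing the pad.** Let $\Lambda=4dM^2+1$. Each layer is a copy of the state space
$$\Sigma=[M]^d\times\mathbb Z_\Lambda\times\{0,1\},$$
whose elements we write as $(x,\ell,\beta)$. A *controlled step* reads one digit of the key and applies a map $f_a:\Sigma\to\Sigma$ that depends on its value $a$. It has an arc from each state $\sigma$ to $f_a(\sigma)$ in the next layer, for every $a\in[m]$. That arc is labeled by the literal saying that the digit equals $a$.

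For $j=1,\dots,h$ in turn, append the following block of steps, where $(u,v)=(u_j,v_j)$. Items 1, 2, 4, and 5 each consist of $d$ controlled steps, one for each coordinate $i$.

1. Set $x_i\leftarrow (x_i+u_i)\bmod M$.
2. Set $\ell\leftarrow\ell+2x_iv_i$.
3. For every state and every $y\in[M]^d$, add the unlabeled *table arc*
$$(x,\ell,\beta)\to\big(y,\ \ell+\|y-x\|_2^2,\ \beta\oplus X_j(x,y)\big).$$
4. Set $\ell\leftarrow \ell-2x_iv_i+v_i^2$, and then $x_i\leftarrow(x_i-v_i)\bmod M$.
5. Set $x_i\leftarrow(x_i-u_i)\bmod M$.
6. Copy only the states with $\ell=0$ to the next layer, using unlabeled arcs.

**Claim 2.6.** *Delete all arcs whose labels are false for $z$. For each $x\in P$, exactly one path from $(x,0,0)$ in the first layer reaches the last layer, and it ends at $(x,0,\mathrm{pad}(X,z)(x))$. These paths are vertex-disjoint.*

*Proof.* Suppose a block is entered at $(x,0,\beta)$ with $x\in P$. Item 1 moves to $x'=x+u$ without wrapping around. The only choice in the block is that of $y$ in item 3. After item 4, the second register is congruent to
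$$2\langle x',v\rangle+\|y-x'\|_2^2-2\langle y,v\rangle+\|v\|_2^2=\|y-x'-v\|_2^2.$$
This integer lies in $[\Lambda]$. So the path survives item 6 exactly when $y=x'+v$, and this vector does belong to $[M]^d$. The path then leaves the block at
$$\big(x,\ 0,\ \beta\oplus X_j(x+u,x+u+v)\big).$$
Applying this to every block proves the first assertion. If two of the paths met, one starting state would reach two final states. ∎

**Part (ii): Switches.** View a cut as an assignment $\chi$ of bits to vertices, with $\chi(s)=1$ and $\chi(t)=0$. The cut pays for the arcs from a 1 to a 0.

For each $r=1,\dots,p+1$, create a set $L_r$ with one vertex per literal. A vertex of $L_r$ is *correct* if its bit is the truth value of that literal for $z_r$.

To implement an arc $\sigma\to\sigma'$ with capacity $w$ and label $c$, create two new vertices $g,g'$ and five arcs of capacity $w$:
$$\sigma\to g,\qquad \bar c\to g,\qquad g\to g',\qquad g'\to\sigma',\qquad g'\to c.$$
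Here $\bar c$ is the negation of $c$. We call this gadget a *switch*.

Minimize its cost over the bits of $g$ and $g'$. The result is $w$ if one of $\sigma,\bar c$ has bit 1 and one of $\sigma',c$ has bit 0. Otherwise it is zero. Thus, when $c$ and $\bar c$ are correct:

- if the label is true, the switch behaves as the arc $\sigma\to\sigma'$;
- if the label is false, the switch costs $w$, whatever the bits of $\sigma$ and $\sigma'$.

**Part (iii): Chaining the levels.** For every key, the layered graph has $A_0=4dh(m-1)|\Sigma|$ arcs with false labels. Set
$$A=A_0+qKm,\qquad \rho=\lceil 3A/q\rceil,\qquad w_r=\rho^{p-r}\quad(0\le r\le p).$$
The network has the following parts.

- *Level 0.* For each $c\in L_1$, add $s\to c$ if $c$ is true for $z_1$, and $c\to t$ otherwise. These arcs have capacity $qw_0$.
- *Level $r$, for $1\le r\le p$.* Take a fresh layered graph for $X^r$, with capacities $w_r$ and switches attached to $L_r$. For each wire $x$, add an arc of capacity $w_r$ from $s$ to $(x,0,0)$ in the first layer. If $x$ is assigned to the literal $c$, add an arc of capacity $w_r$ from $(x,0,1\oplus e_r(x))$ in the last layer to $c\in L_{r+1}$. Finally, add $c\to t$ with capacity $qw_r$ for each $c\in L_{r+1}$.
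- *The final arc.* Add an arc of capacity $q$ from $s$ to the literal "the first digit equals 1" in $L_{p+1}$.

Different levels share only $s$, $t$, and literal vertices. Once the literal bits are fixed, we can therefore minimize the cost of each level separately.

**Claim 2.7.** *Suppose the input is valid, $1\le r\le p$, all of $L_r$ is correct, and exactly $a$ vertices of $L_{r+1}$ are incorrect. Then the minimum cost of level $r$ is $(A+qa)w_r$.*

*Proof.* The switches with false labels cost $A_0w_r$, and the others behave as arcs. By Claim 2.6, the path of an assigned wire $x$ continues to its literal exactly when $\mathrm{pad}(X^r,z_r)(x)=1\oplus e_r(x)$. This happens exactly when the literal is true for $z_{r+1}$.

So each true literal receives $2q$ paths from $s$, all these paths are arc-disjoint, and false literals receive none. The cut must pay $w_r$ for each path that ends at a literal with bit 0. Cutting the first arcs of those paths suffices.

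Include now the arcs to $t$. A true literal costs $qw_r$ if it is correct and $2qw_r$ otherwise. A false literal costs $0$ if it is correct and $qw_r$ otherwise. There are $Km$ true literals, which gives the claim. ∎

Let $F=q+A\sum_{r=1}^pw_r$. If every literal is correct, the minimum total cost is $F-qb$.

Otherwise, let $L_{r+1}$ be the first set with an incorrect vertex, where $0\le r\le p$. Levels $0,\dots,r$ alone cost at least $A\sum_{i=1}^rw_i+qw_r$. For $r=p$ this equals $F$. For $r<p$ it is at least $F$, because
$$qw_r\ge3Aw_{r+1}\ge A\sum_{i=r+1}^pw_i+q.$$
Hence the minimum cut is $F-qb$. We used only that the table arcs of level $r$ have capacity at least $w_r$, so item 5 follows.

Items 1–3 hold with $\omega=w_1$. In particular, for every table, each state before a table step has $M^d$ outgoing table arcs, and each state after it has $M^d$ incoming ones. The number and capacities of the internal non-table arcs are the same for all inputs.

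It remains to bound the sizes. We have $M^d/|P|=(1+2/d)^d\le e^2$, and $d,h,K,\Lambda$ are all $m^{O(1)}$. Hence $\rho=m^{O(1)}$ and $w_0=m^{O(p)}$. There are $M^dm^{O(1)}$ vertices and non-table arcs. All but $m^{O(1)}$ of these arcs have capacity at most $w_0$, and the rest have capacity at most $qw_0$. Every quantity that the lemma bounds by $N$ is therefore $M^dm^{O(p)}$. ∎

### The Simple Graph: Proof of Lemma 2.5

Build the network of Lemma 2.4 for each of the $J$ instances, and apply the following four steps.

**Removing directions.** This step is classical [18]. For an internal arc $a\to a'$ of capacity $w$,
$$2w\,\chi(a)(1-\chi(a'))=w\,|\chi(a)-\chi(a')|+w\,(\chi(a)-\chi(a')).$$
Replace each internal arc by an undirected edge of the same weight. Replace each arc at $s$ or $t$ by an edge of twice its weight.

For $a\notin\{s,t\}$, let $\mathrm{ex}(a)$ be the capacity of the internal arcs leaving $a$ minus that of the internal arcs entering $a$. Add weight $N$ to the edge $sa$, and weight $N+\mathrm{ex}(a)\ge0$ to the edge $at$. These additions contribute $N+\mathrm{ex}(a)\chi(a)$ to a cut. The minimum cut is now $2(F-qb)+N\nu$, and each edge at $s$ or $t$ has weight at most $4N$.

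**Removing internal weights.** Replace each $a\notin\{s,t\}$ by copies $(a,i)$ for $i\in\mathbb Z_\omega$. Replace an internal edge $aa'$ of weight $w\le\omega$ by the edges
$$\{(a,i),(a',i+j)\},\qquad i\in\mathbb Z_\omega,\ j\in[w].$$
An edge of weight $w$ from $a$ to $s$ or $t$ becomes $w$ parallel edges at each copy of $a$.

Every old cut lifts to a cut of $\omega$ times its value. Every old flow also lifts to $\omega$ times its value: if an edge of weight $w$ carried $f$, send $f/w$ along each of its replacements. So the minimum cut is
$$k_0-2\omega qb,\qquad\text{where } k_0=\omega(2F+N\nu)\le3N^2\le k.$$

**Composing in series.** Create vertices $t_0,\dots,t_J$, and identify the source and sink of instance $i$ with $t_{i-1}$ and $t_i$. Add new vertices $s,t$. Using fresh middle vertices, add $k_0$ two-edge paths from $s$ to $t_0$, another $k_0$ from $t_J$ to $t$, and $k-k_0$ from $s$ to $t$. If the answers are $b_1,\dots,b_J$, then
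$$\lambda(s,t)=(k-k_0)+\min_i(k_0-2\omega qb_i).$$

**Removing parallel edges.** All parallel edges touch some $t_i$. Each $t_i$ has degree at most $8N^2$, and its edges have multiplicity at most $4N$. Replace $t_i$ by a clique on $4N$ vertices. List its edges with parallel edges consecutive, and distribute them cyclically among the clique vertices. The graph is now simple, and each clique vertex has at most $2N$ edges leaving its clique.

Suppose a cut splits a clique, with $y\le2N$ vertices on the smaller side. Moving these vertices across removes $y(4N-y)\ge2Ny$ edges from the cut and adds at most $2Ny$. Thus some minimum cut splits no clique, and $\lambda(s,t)$ is unchanged.

The graph has at most $2+2k+JN+4N(J+1)\le n$ vertices. Add isolated vertices to reach $n$.

Each table player constructs the edges that replace its own table arcs. By item 2 of Lemma 2.4, the values $\mathrm{ex}(a)$ can be computed without knowing the tables. The last player can therefore construct all the other edges. ∎

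### The Communication Bound: Proof of Proposition 2.3

**Proof Strategy.** First, we show that players who do not know a key cannot distinguish its ciphertext from a random string, even if the key is revealed after they finish speaking. Second, induction shows that each level delays them by one round. Third, a direct sum argument multiplies the cost by $J$. Distances between distributions are in total variation.

**Part (i): One level.** Set $C=T/20$ and $\varepsilon=2^{-p-9}$.

**Lemma 2.8.** *Let $h$ players hold independent uniform tables $X$, and let $z$ be an independent uniform key that they do not see. They see a string $e\in\{0,1\}^P$ and run a deterministic protocol of cost at most $C$, with any number of rounds and transcript $\Pi$. Fix $\xi\in\{0,1\}^P$. The distributions of $(e,\Pi,z)$ in the following two experiments are within distance $\varepsilon$:*

- *Real: $e=\mathrm{pad}(X,z)\oplus\xi$.*
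- *Null: $e$ is uniform and independent of $(X,z)$.*

*Proof.* For fixed $e$, each transcript corresponds to a rectangle $R=R_1\times\dots\times R_h$ of tables. The ratio of the real probability of $(e,\Pi,z)$ to its null probability is
$$L=2^{|P|}\Pr_{X\in R}\big(\mathrm{pad}(X,z)=e\oplus\xi\big).$$
The distance between the experiments is the null expectation of $\max(0,1-L)$.

Rectangles of density below $2^{-2C}$ have total null probability at most $2^{-C}$. Fix $e$ and any other rectangle $R$, and let $X$ be uniform in $R$. Its tables are independent, and each has entropy at most $2C=T/10$ below the maximum. In the null experiment, $z$ remains uniform under this conditioning.

Order the table addresses lexicographically, and write $X_j(<a)$ for the entries before address $a$. Define
$$\delta_j(a)=1-\mathbb H\big(X_j(a)\mid X_j(<a)\big),\qquad \theta_j(a)=\mathbb E\left|\mathbb E\big[(-1)^{X_j(a)}\mid X_j(<a)\big]\right|.$$
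The chain rule gives $\sum_a\delta_j(a)\le T/10$. Pinsker's and Jensen's inequalities give $\theta_j(a)\le\sqrt{2\delta_j(a)}$.

For a fixed wire $x$ and a uniform key, the address $a_j(x)=(x+u_j,x+u_j+v_j)$ is uniform over $T$ distinct addresses. Hence
$$\mathbb E_z\,\theta_j(a_j(x))\le\sqrt{1/5}<1/2. \tag{3}$$

Fix $z$, and let $Y\in\{0,1\}^P$ be the contribution of the first $h/2$ tables to the pad. Each map $x\mapsto a_j(x)$ preserves lexicographic order. So the entries $X_j(<a_j(x))$, for $j\le h/2$, determine all bits of $Y$ before $x$. Given these entries, the bias of $Y(x)$ is the product of the biases of its summands, because the tables are independent.

Replacing the bits of $Y$ by uniform bits one at a time shows that its distance $\Delta(z)$ from uniform satisfies
$$\Delta(z)\le\frac12\sum_{x\in P}\prod_{j\le h/2}\theta_j(a_j(x)).$$
The pairs $(u_j,v_j)$ are independent, so (3) gives $\mathbb E_z\Delta(z)\le |P|2^{-h/2-1}$. The same bound holds for the contribution $Y'$ of the other tables and its distance $\Delta'(z)$ from uniform.

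Since $R$ depends on $e$, we need a bound at the particular string $e\oplus\xi$. Let $f,f'$ be the densities of $Y,Y'$ relative to the uniform distribution. For $\alpha,\alpha'\in[0,1]$ we have $\alpha\alpha'\ge\alpha+\alpha'-1$. Thus, for uniform $y$,
$$
\begin{aligned}
L&=\mathbb E_y\big[f(y)f'(y\oplus e\oplus\xi)\big]\\
&\ge\mathbb E\min(f,1)+\mathbb E\min(f',1)-1\\
&=1-\Delta(z)-\Delta'(z).
\end{aligned}
$$
The two experiments are therefore within distance $2^{-C}+|P|2^{-h/2}$. By (1), each term is at most $2^{-p-10}$. ∎

**Part (ii): One round per level.** In the next lemma, the *board* includes the ciphertexts.

**Lemma 2.9.** *Fix a deterministic $r$-round protocol of cost at most $C$ for the problem with $r$ levels. For any keys $y,y'$, its boards under $\mathcal D_r(y)$ and $\mathcal D_r(y')$ are within distance $\varepsilon_r=(2^{r+1}-2)\varepsilon$.*

*Proof.* We use induction on $r$. For $r=0$ the board is empty.

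For $r\ge1$, split the input into the outer part $O=(X^r,e_r)$ and the inner part $I$, which consists of everything else given to the players. Conditioned on $z_r$, the two parts are independent and $I\sim\mathcal D_{r-1}(z_r)$. Let $B$ be the board just after the players of level $r$ speak in round $r$.

The pairs $(O,I)$ that produce $B$ form a product set. So, given $(B,z_r)$, the distribution of $I$ does not depend on $y$. The remaining messages are determined by $B$ and $I$. It therefore suffices to compare the distributions of $(B,z_r)$ under $y$ and $y'$. We change the experiment twice.

First, draw $I$ independently from $\mathcal D_{r-1}(0)$, where $0$ is the all-zero key. For fixed $(O,z_r)$, the inner players can simulate the outer players. Thus $B$ is a function of the board of an $(r-1)$-round inner protocol of cost at most $C$. By induction, this change moves $(B,z_r)$ by at most $\varepsilon_{r-1}$.

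Second, replace $e_r$ by an independent uniform string. For fixed $I$, the outer players can simulate the inner players, and $I$ is now independent of $(X^r,z_r)$. Lemma 2.8, with $\xi=\mathrm{enc}(y)$, shows that this change moves $(B,z_r)$ by at most $\varepsilon$.

The resulting experiment does not depend on $y$. The original distance is therefore at most $2(\varepsilon_{r-1}+\varepsilon)=\varepsilon_r$. ∎

Define the *advantage* of a protocol for Key-Chain as its probability of outputting 1 under $\mathcal D^1$ minus that under $\mathcal D^0$. Fixing the coins and applying Lemma 2.9 gives:
$$\text{every $p$-round protocol of cost at most $T/20$ has advantage at most }2^{-8}. \tag{4}$$

**Part (iii): The direct sum.** We use the following rejection sampling lemma.

**Fact 2.10** ([15]). *Let $\mathsf P,\mathsf Q$ be distributions on a finite set with finite relative entropy $\mathbb D(\mathsf P\|\mathsf Q)$. Suppose everyone knows $\mathsf Q$ and a sender knows $\mathsf P$. Using public coins, the sender can write one prefix-free message of expected length $O(\mathbb D(\mathsf P\|\mathsf Q)+1)$ from which everyone obtains the same sample, distributed exactly as $\mathsf P$.*

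Take a $p$-round protocol for $J$-Fold-Key-Chain with error at most $1/3$ and cost $C^*\le\alpha JT$, where $\alpha$ is a small constant. Consider two distributions on independent instances. In the first, all instances come from $\mathcal D^0$. In the second, one uniformly chosen instance comes from $\mathcal D^1$ instead. Fix the coins so that the probability of outputting 1 is at least $1/3$ larger under the second distribution.

All information quantities below refer to the first distribution. Let $Z_i$ be instance $i$ together with its keys, and let $\Pi$ be the sequence of messages. Let $W_i$ consist of the keys of instance $i$ and the table entries used in its pads, and put $W=(W_1,\dots,W_J)$. Then $W_i$ determines the ciphertexts of instance $i$, and
$$\mathbb H(W_i)\le p(K\log m+h|P|)\le2ph|P|.$$
Given $W$, all remaining table entries are independent. Hence
$$\sum_i\mathbb I(Z_i:\Pi\mid W)\le \mathbb H(\Pi\mid W)\le C^*.$$
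Writing $W_{-i}$ for $W$ without $W_i$, the chain rule gives
$$\frac1J\sum_i\mathbb I(Z_i:\Pi\mid W_{-i})\le\alpha T+2ph|P|. \tag{5}$$

We obtain a protocol for one instance as follows. The players publicly sample a uniform index $i$ and the variables $W_{-i}$. They place their input in position $i$. Each table player privately samples its remaining entries in the other instances. They then run the $J$-fold protocol. This takes $p$ rounds and has advantage at least $1/3$.

We now compress its messages one at a time. Conditioning on a board keeps the private coins of different players independent. Consequently, the distribution $\mathsf P$ of the next message, given the input, the public coins, and the board, is known to its sender. Let $\mathsf Q$ be the distribution of that message under $\mathcal D^0$, given only the public coins and the board. Send the message using Fact 2.10.

If either distribution is undefined or their relative entropy is infinite, the sender aborts instead. This needs one flag bit per message and has probability zero under $\mathcal D^0$. The players also abort if the total length would exceed $T/20$. On any abort, they output 1.

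Under $\mathcal D^0$, the expected relative entropies sum to the information that $\Pi$ reveals about $Z_i$, given $i$, $W_{-i}$, and the ciphertexts. The ciphertexts of instance $i$ are a function of $Z_i$, so this is at most the left side of (5). There are $p(ph+1)$ messages. Before truncation, the expected length is therefore
$$O(\alpha T+ph|P|)\le T/200.$$
Here we choose $\alpha$ small and $d_0$ large, using $ph|P|\le2m^{(3d+5)/2}$.

By Markov's inequality, aborting raises the probability of output 1 under $\mathcal D^0$ by at most $1/10$. It cannot lower that probability under $\mathcal D^1$. We have a $p$-round protocol of cost at most $T/20$ and advantage at least $1/3-1/10$, contradicting (4). This proves Proposition 2.3 and completes the proof of Theorem 1. ∎

**Remark 2.11.** One pass answers a round of $Q$ cut queries using $O(Q\log n)$ bits of counters. Hence computing $\lambda(s,t)$ in a simple graph with $o(\log n/\log\log n)$ rounds of cut queries requires $n^{3/2-o(1)}$ queries.

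## 3 A Lower Bound for Vertex Connectivity

We prove Theorem 3 by turning the same network into a bipartite graph.

**Lemma 3.1.** *Let $N$ be as in Lemma 2.4. There is an integer $\tau\le N$ such that the players of Key-Chain can construct, without communicating, disjoint edge sets that form a simple bipartite graph with $N$ vertices per side and maximum matching size $\tau-qb$.*

*Proof.* Give the table arcs infinite capacity, and split every other arc into unit arcs. Let $U$ be the set of unit arcs, so $|U|\le N$. Let $U_s$ and $U_t$ be those that leave $s$ and those that enter $t$. The number $\iota$ of remaining, internal, unit arcs does not depend on the input.

Form a digraph on $U$. Put $e\to f$ if the head of $e$ is the tail of $f$, or if a table arc leads from the head of $e$ to the tail of $f$. No two table arcs are consecutive. By flow integrality, the maximum number of vertex-disjoint paths from $U_s$ to $U_t$ is $F-qb$.

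Now apply the standard reduction from disjoint paths to matching. Take a left copy of $U\setminus U_t$ and a right copy of $U\setminus U_s$. Join the left copy of $e$ to the right copy of $f$ whenever $e\to f$. Also join the two copies of each internal element.

A family of $j$ disjoint paths gives a matching of size $\iota+j$: match along the paths, and match each unused internal element to itself. Conversely, a matching decomposes into paths, cycles, and loops on $U$. A component has more arcs than internal elements only if it is a path from $U_s$ to $U_t$, and then it has one more. The maximum matching size is thus $\tau-qb$, where $\tau=\iota+F$.

Pad each side to $N$ vertices. The case $b=0$ shows that $\tau\le N$. By item 2 of Lemma 2.4, each table player can construct the edges arising from its table arcs. The last player constructs the rest. ∎

*Proof of Theorem 3.* Set $N=k$ and $J=\lfloor n/(4k)\rfloor$, and choose $d,m$ as in the proof of Theorem 1. Let $B_1,\dots,B_J$ be the bipartite graphs of the $J$ instances. The last player makes three additions:

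- For each $i$, it adds one vertex to the left side of $B_i$ and makes that enlarged side a clique.
- It adds a clique $Q$ with at least $\tau$ vertices, adjacent to all the right sides.
- It adds $k-\tau$ vertices adjacent to every other vertex.

Since $k+J(2k+1)\le n$, we can choose $|Q|$ so that there are exactly $n$ vertices.

A separator of size less than $k$ consists of all $k-\tau$ universal vertices and a set $D$ of fewer than $\tau$ others. After their removal, $Q$ is nonempty and lies in one component with all surviving right vertices. Each left clique is also nonempty. The graph is therefore disconnected exactly when $D$ covers all edges of some $B_i$.

By König's theorem and Lemma 3.1, such a set $D$ exists exactly when some answer is 1. Simulating the streaming algorithm as before, Proposition 2.3 and (2) give
$$S\ge JN^2\cdot2^{-O(\eta)}=nk\cdot2^{-O(\eta)}.\qquad∎$$

**Remark 3.2.** With $J=1$, Lemma 3.1 shows that the exact size of a maximum bipartite matching needs $n^{2-o(1)}$ space in $o(\log n/\log\log n)$ passes. The corresponding bound in [11] covers $o(\sqrt{\log n})$ passes.

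## 4 A Two-Pass Algorithm for Minimum $s$-$t$ Cut

We finish with Theorem 2. We use the fact that one pass and $\widetilde O(n)$ space suffice to construct, with high probability, a weighted graph $H$ satisfying
$$\mathrm{cut}_G(S)\le\mathrm{cut}_H(S)\le2\,\mathrm{cut}_G(S)\qquad\text{for all }S\subseteq V$$
(see [2]). The partition and contraction below follow [1]. We bound only the space, not the running time.

**Algorithm 1.** A two-pass algorithm for minimum $s$-$t$ cut.

- **First pass:** Compute $H$ and all degrees. Independently of $H$, sample $\Theta(\log n)$ uniform neighbors of each non-isolated vertex, with repetition.
- **Between the passes:** Let $\widehat\lambda$ be the minimum $s$-$t$ cut value of $H$. If it is zero, return that cut. Otherwise set $\phi=\sqrt{\widehat\lambda}$.

  Start with the partition $\{s\},\{t\},V\setminus\{s,t\}$. While some part can be split into sets $U',U''$ joined by $H$-weight less than $\phi\min(|U'|,|U''|)$, split it.

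  Call $v$ a *core* vertex if $\deg(v)>20\phi$ and at most a quarter of its samples lie outside its part.
- **Second pass:** Contract the core vertices of each part into one vertex, and store every edge that does not become a loop. Return a minimum $s$-$t$ cut of the stored graph.

Let $\mathrm{out}(v)$ count the neighbors of $v$ outside its part. The samples are independent of the partition. By a Chernoff bound, the following hold with high probability:

- every core vertex has $\mathrm{out}(v)\le0.4\deg(v)$;
- every other vertex has $\deg(v)\le20\phi+10\,\mathrm{out}(v)$.

We condition on these events and on the guarantee for $H$. In particular, $\lambda\le\phi^2\le2\lambda$.

**Claim 4.1.** *The second pass stores $O(n\phi\log n)$ edges.*

*Proof.* Charge the weight of each split to the vertices on its smaller side. Each vertex pays less than $\phi$, at most $\log n$ times. Including the edges at $s$ and $t$, the $H$-weight between parts is at most $n\phi\log n+4n$. Summing $\mathrm{cut}_G(U)\le\mathrm{cut}_H(U)$ over the parts gives the same bound in $G$.

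Every other stored edge touches a non-core vertex. The degrees of these vertices sum to at most $20n\phi+10\sum_v\mathrm{out}(v)=O(n\phi\log n)$. ∎

**Claim 4.2.** *No minimum $s$-$t$ cut of $G$ separates two core vertices of the same part.*

*Proof.* Such a cut has $H$-weight at most $2\phi^2$. By the stopping rule, it leaves at most $2\phi$ vertices on the smaller side of any part that it splits. Suppose a core vertex $v$ is among them. Since $G$ is simple, the number of cut edges at $v$ is at least
$$\deg(v)-\mathrm{out}(v)-2\phi>\deg(v)/2.$$
As $v\notin\{s,t\}$, moving $v$ across gives a smaller $s$-$t$ cut, a contradiction. ∎

*Proof of Theorem 2.* Every cut of the contracted graph corresponds to a cut of $G$ with the same value. By Claim 4.2, the minimum $s$-$t$ cuts survive the contraction, so the output is correct. Claim 4.1 gives the space bound.

For the threshold problem, answer "yes" after the first pass if $\widehat\lambda\ge2k$. Otherwise $\phi<\sqrt{2k}$, and the second pass uses $\widetilde O(n\sqrt k)$ space. ∎
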